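\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
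\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Small-time controllability on vector bundles]
{Small-time approximate controllability of bilinear Schr\"odinger equations on vector bundles with possibly degenerate metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Schr\"odinger equations for sections of a Hermitian vector bundle, controlled by scalar potentials. The kinetic term is the connection Laplacian of a smooth cometric that is nonzero almost everywhere and may be degenerate or indefinite. The manifold need not be compact. We show that two smooth potentials, depending only on the cometric, suffice to approximate strongly, in arbitrarily small time, every unitary operator commuting with the horizontally parallel endomorphisms of the bundle. If the kinetic term is essentially self-adjoint and the drift potential is bounded, no bounded scalar potentials reach any other unitary operator in small time. For bounded drift potentials on a compact connected bracket-generating sub-Riemannian manifold, small-time approximate controllability can therefore be achieved with finitely many bounded potentials if and only if the horizontal holonomy is irreducible. For invariant nonnegative cometrics and canonical connections on homogeneous spaces of compact connected Lie groups, the criterion becomes algebraic.
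\end{abstract}

\maketitle

\section{Introduction and main results}

Let $M$ be a smooth second countable manifold of dimension $d\geq1$, without boundary and not necessarily compact, and let $\mu$ be a smooth positive density on $M$. Let $E\to M$ be a Hermitian vector bundle of finite rank $r\geq1$ with a smooth unitary connection $\nabla$. A \emph{cometric} is a smooth field $g^*$ of real symmetric bilinear forms on $T^*M$. We impose no condition on its rank or signature, except that throughout the paper
\begin{equation}\label{eq:nonzero}
g^*_x\neq0\qquad\text{for almost every }x\in M.
\end{equation}
The associated connection Laplacian is given, in coordinates where $d\mu=\rho\,dx$, by
\[P=-\sum_{a,b}\rho^{-1}\nabla_a\,\rho\,g^{ab}\,\nabla_b.\]
Let $V\in L^2_{\mathrm{loc}}(M,\End E)$ be pointwise Hermitian, and let $H$ be any self-adjoint extension of $(P+V)|_{C_c^\infty(M,E)}$. The control system is
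\begin{equation}\label{eq:Sch}
\begin{cases}
i\partial_t\psi(t)=\displaystyle\Big(H+\sum_{j=1}^m u_j(t)W_j\Big)\psi(t),&t\in(0,T),\\
\psi(0)=\psi_0\in L^2(M,E),
\end{cases}
\end{equation}
with scalar potentials $W_j\in L^\infty(M,\R)$ and piecewise constant controls $u:[0,T]\to\R^m$. Each such control defines a unitary propagator $U_u:\psi_0\mapsto\psi(T)$. Our purpose is to find out which states and which unitary operators can be approached in arbitrarily small time when finitely many potentials are suitably chosen.

\subsection{Literature review}

The results closest to ours concern scalar wave functions and Riemannian metrics. Duca and Nersesyan \cite{DN25} obtained small-time control of phases on $\T^d$ by a saturation method, which Chambrion and Pozzoli \cite{CP23} carried over to closed manifolds. Beauchard and Pozzoli proved small-time global approximate controllability in two ways: on $\R^d$, by using dilations to contract time \cite{BP24}, and on $\T^d$ and $\R^d$, by combining phases with transport along gradient flows \cite{BP25}. Pozzoli \cite{Poz26} extended both results to magnetic drifts, and Nersesyan \cite{Ner26} treated nonlinear equations on $\T^d$ in Sobolev norms. The Lie algebra generated by gradient fields was determined in \cite{KMP26}; see \cite{AG26} for a version that covers sub-Riemannian structures.

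Parada \cite[Theorem~1.2 and Corollary~1.1]{Par26} constructed finitely many smooth potentials giving small-time global approximate controllability on every compact connected normal homogeneous space. Buffe, Duca and Parada \cite[Theorem~1.4]{BDP26} did so on every closed connected Riemannian manifold, with at most $3^n$ potentials when the manifold embeds isometrically in $\R^n$. The first construction rests on the Casimir operator and the second on Nash's theorem. Neither tool is available for a general cometric. In addition, both papers pass from phases to states by transporting the density $|\psi|^2$. For vector-valued states this is not enough, as Remark~\ref{rem:sphere} shows.\medskip

\noindent This leads to the following question. \emph{For which data $(M,g^*,E,\nabla)$ can finitely many scalar potentials control \eqref{eq:Sch} in small time?} We give a necessary and sufficient condition when $P$ is essentially self-adjoint and $V$ is bounded. Under the same assumptions we identify all the operators reachable in small time with our potentials, whether or not the system is controllable. The sufficiency part needs neither assumption. To our knowledge, it is new for sub-Laplacians and for bundles of rank $r\geq2$.

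\subsection{Main results}

For $f,h\in C^\infty(M,\R)$, define the gradient field $X_f$ and the function $B(f)$ by
\[X_fh:=g^*(df,dh),\qquad B(f):=X_ff.\]

\begin{definition}[$L^2$-STAC]
Equation \eqref{eq:Sch} is $L^2$-STAC if, given unit vectors $\psi_0,\psi_1\in L^2(M,E)$ and $\varepsilon>0$, some control $u$ of duration at most $\varepsilon$ satisfies $\|U_u\psi_0-\psi_1\|<\varepsilon$.
\end{definition}

\begin{definition}[Reachable operators and STAC of phases]
For $\tau>0$, let $\cR_\tau$ be the strong closure, in the unitary group of $L^2(M,E)$, of the set of propagators of duration at most $\tau$. Put
\[\cS:=\bigcap_{\tau>0}\cR_\tau.\]
We say that \emph{STAC of phases} holds if $e^{i\varphi}\in\cS$ for every measurable $\varphi:M\to\R$.
\end{definition}

Membership in $\cS$ requires one control to work simultaneously for any given finite set of initial states, with no free global phase. It is thus stronger than the notion of reachability used in \cite{BP25,Par26}.

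\begin{definition}[Parallel endomorphisms]
A field $A\in L^\infty(M,\End E)$ is \emph{horizontally parallel} if $\nabla_{X_f}A=0$ in the sense of distributions for every $f\in C^\infty(M,\R)$. We write $\cN$ for the set of these fields, viewed as operators on $L^2(M,E)$, and $U(\cN')$ for the group of unitary operators commuting with $\cN$.
\end{definition}

Our first result provides the potentials.

\begin{theorem}[Phase control for an arbitrary cometric]\label{thm:phases}
Assume \eqref{eq:nonzero}. There is $f\in C^\infty(M,\R)$, depending only on $(M,g^*)$, such that
\[W_1=f,\qquad W_2=B(f)\]
are bounded and give STAC of phases for every choice of $\mu,E,\nabla,V,H$ as above. If $M$ is compact, such functions $f$ form a residual subset of $C^\infty(M,\R)$.
\end{theorem}

The second result describes $\cS$. Its converse part uses the assumption
\begin{equation}\label{eq:SA}\tag{SA}
P\text{ is essentially self-adjoint on }C_c^\infty(M,E),\text{ and }V\text{ is bounded.}
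\end{equation}
The condition on $P$ holds if $g^*$ is dual to a complete Riemannian metric. It also holds if $M$ is compact and $g^*$ is \emph{sub-Riemannian}, meaning that $g^*=\sum_jY_j\otimes Y_j$ for finitely many smooth vector fields $Y_j$; see Remark~\ref{rem:SA}.

\begin{theorem}[Operators reachable in small time]\label{thm:operators}
Assume \eqref{eq:nonzero}.
\begin{enumerate}[(i)]
\item If STAC of phases holds, then $U(\cN')\subset\cS$.
\item If \eqref{eq:SA} holds, then $\cS\subset U(\cN')$ for all $W_1,\dots,W_m\in L^\infty(M,\R)$. More precisely, every control $u$ of duration $T$ satisfies
\begin{equation}\label{eq:speed}
\|[A,U_u]\|\leq T\,\|[A,V]\|,\qquad A\in\cN.
\end{equation}
\end{enumerate}
In particular, under \eqref{eq:SA}, the potentials of Theorem~\ref{thm:phases} give $\cS=U(\cN')$.
\end{theorem}

\begin{corollary}[Criterion for global control]\label{cor:criterion}
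Under \eqref{eq:nonzero} and \eqref{eq:SA}, the following are equivalent:
\begin{enumerate}[(a)]
\item $\cN=\C\,\id$;
\item with the two potentials of Theorem~\ref{thm:phases}, $\cS$ is the whole unitary group of $L^2(M,E)$;
\item equation \eqref{eq:Sch} is $L^2$-STAC for some finite family of bounded real potentials.
\end{enumerate}
The implications \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)} do not require \eqref{eq:SA}.
\end{corollary}

We compute $\cN$ in two settings. Let $D_x\subset T_xM$ be the image of $g^*_x:T_x^*M\to T_xM$. A smooth vector field with values in $D$ is called \emph{horizontal}, and so is a finite concatenation of integral curves of such fields. The cometric is \emph{bracket generating} if horizontal fields and their iterated brackets span every tangent space. Parallel transports along horizontal loops at $x_0$ form a group $\Hol_{x_0}\subset U(E_{x_0})$.

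\begin{theorem}[Holonomy criterion]\label{thm:holonomy}
Let $M$ be connected and $g^*$ bracket generating. Then the elements of $\cN$ are smooth, and $A\mapsto A(x_0)$ is an isomorphism from $\cN$ onto the commutant of $\Hol_{x_0}$. Hence $\cN=\C\,\id$ if and only if $\Hol_{x_0}$ acts irreducibly on the complex space $E_{x_0}$.
\end{theorem}

Next, let $M=G/K$, with $G$ a compact connected Lie group and $K$ a closed subgroup. Fix an $\Ad(K)$-invariant splitting $\mathfrak g=\mathfrak k\oplus\mathfrak m$. A nonzero invariant nonnegative cometric on $M$ amounts to a nonzero $\Ad(K)$-invariant subspace $\mathfrak d\subset\mathfrak m$ with an invariant inner product. Let $G_{\mathfrak d}$ be the closure of the subgroup generated by $\exp\mathfrak d$. Given a representation $\pi:K\to U(r)$, we equip $E=G\times_K\C^r$ with the canonical connection defined by $\mathfrak m$.

\begin{theorem}[Global control on compact homogeneous spaces]\label{thm:homogeneous}
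In this setting, let $V$ be bounded. Finitely many bounded real potentials can make \eqref{eq:Sch} $L^2$-STAC if and only if
\[G=G_{\mathfrak d}K\qquad\text{and}\qquad\pi|_{K\cap G_{\mathfrak d}}\text{ is irreducible}.\]
In that case two smooth potentials suffice, and every unitary operator belongs to $\cS$.
\end{theorem}

The setting of \cite{Par26} is the case where $\mathfrak d=\mathfrak m$, the metric is normal and $\pi$ is the trivial character. Our two potentials come from a category argument and are not explicit. We do not claim that two is the least possible number of smooth potentials. On normal homogeneous spaces one may use the explicit families of \cite{Par26} instead, for every bundle; see Remark~\ref{rem:explicit}.

\subsection{Heuristic ideas}

If both $f$ and $B(f)$ are available as phases, the argument of \cite{BP25} produces the flow of $X_f$. Moving $f$ along this flow produces the phases $X_f^kf$. A perturbation of $f$ that is small in $C^{k-1}$ can dominate $X_f^kf$ and give it any shape outside a set of small measure. For generic $f$, the multiples of these functions are therefore dense in measure. No positivity of $g^*$ is involved.

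Phases and transports never superpose the values of $\psi$ at different points, so a third operation is needed. In a small coordinate box we compress the state in one variable, let it evolve in a strong harmonic trap, and undo the compression. The limit is a Fourier transform in that variable inside the box, and the identity outside. This is a localized, one-directional form of the time contraction introduced on $\R^d$ in \cite{BP24}; see also \cite[Proposition~11]{Poz26}.

Conjugating phases by these Fourier transforms yields integral operators among the reachable generators. Their diagonal blocks along a fine partition of $M$ are small, and this lets us approximate their products by sums of commutators. The reachable Lie algebra thus contains an associative algebra, which we identify by the bicommutant theorem. Neither Moser's theorem nor the generation of diffeomorphisms by gradient flows is used.

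\section{Preliminaries}

\subsection{Reachable operators}

Products and inverses are strongly continuous on the unitary group. Concatenation of controls therefore gives $\cR_\tau\cR_{\tau'}\subset\cR_{\tau+\tau'}$. Since the sets $\cR_\tau$ are closed and increase with $\tau$,
\begin{equation}\label{eq:limit}
U_n\in\cR_{\tau_n},\quad\tau_n\to0,\quad U_n\to U\text{ strongly},\quad U\text{ unitary}\quad\Longrightarrow\quad U\in\cS.
\end{equation}
Thus $\cS$ is a closed semigroup containing $\id$, and $\cG:=\cS\cap\cS^{-1}$ is a closed group. Set
\[\cV:=\{\varphi:M\to\R\text{ measurable}:\ e^{it\varphi}\in\cS\text{ for all }t\in\R\}.\]
Fix a probability measure $\nu$ on $M$ with a smooth positive density. Convergence in measure refers to the distance $d_\nu(\varphi,\theta):=\int\min(1,|\varphi-\theta|)\,d\nu$.

\begin{lemma}\label{lem:basic}
The set $\cV$ is a real vector space, closed under convergence in measure, and it contains $W_1,\dots,W_m$. If $\varphi\in\cV$ is bounded, $U\in\cG$ and $\delta>0$, then
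\begin{equation}\label{eq:trotter}
U^{-1}e^{-i\delta(H+\varphi)}U\in\cR_{2\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Phases commute, so $\cV$ is a vector space. It is closed by dominated convergence along almost everywhere convergent subsequences. The operator $e^{-i(\delta H-tW_j)}$ is a propagator of duration $\delta$. As $\delta\to0$, we have $\delta H-tW_j\to-tW_j$ on the common core $D(H)$. These propagators thus converge strongly to $e^{itW_j}$ by \cite[Theorems~VIII.21 and~VIII.25(a)]{RS80}, and $W_j\in\cV$.

The product $U^{-1}(e^{-i\delta H/n}e^{-i\delta\varphi/n})^nU$ consists of free evolutions of total duration $\delta$ and finitely many elements of $\cS$. It lies in $\cR_{2\delta}$, and Trotter's formula \cite[Theorem~VIII.30]{RS80} gives \eqref{eq:trotter}.
\end{proof}

We shall use Duhamel's inequality in the following form. If $Z$ is self-adjoint and $\sigma\mapsto\psi(\sigma)\in D(Z)$ is $C^1$ in $L^2$, with $Z\psi(\cdot)$ continuous, then
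\begin{equation}\label{eq:duhamel}
\|e^{-itZ}\psi(0)-\psi(t)\|\leq\int_0^t\|i\psi'(\sigma)-Z\psi(\sigma)\|\,d\sigma,\qquad t\geq0.
\end{equation}
We apply it only to smooth families of sections supported in a fixed compact set. This is why the choice of the extension $H$ plays no role.

\subsection{Phase saturation and gradient flows}

For $f\in C^\infty(M,\R)$, put $T_f:=\nabla_{X_f}+\frac12\dv_\mu X_f$. This operator is skew-symmetric on $C_c^\infty(M,E)$, where the Leibniz rule gives
\begin{equation}\label{eq:conjugation}
e^{-i\lambda f}Pe^{i\lambda f}=P-2i\lambda T_f+\lambda^2B(f),\qquad\lambda\in\R.
\end{equation}
Suppose that $X_f$ is complete, with flow $\Phi_f^s$. Let $J_f^s$ be the Jacobian of $\Phi_f^s$ with respect to $\mu$, and let $\widehat\Phi_f^s(x):E_x\to E_{\Phi_f^s(x)}$ be parallel transport along the trajectory of $x$. The operators
\[(\cU_f^s\psi)(x):=J_f^s(x)^{1/2}\,\widehat\Phi_f^s(x)^{-1}\psi(\Phi_f^s(x))\]
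form a unitary group. They preserve $C_c^\infty(M,E)$, and $\partial_s\cU_f^s\psi=T_f\cU_f^s\psi$ on that space.

The next lemma adapts \cite[Theorem~2]{CP23} and \cite[Theorem~16]{BP25} to our setting. The mechanism in its second part is also discussed in \cite{BP26}.

\begin{lemma}\label{lem:flows}
Let $f\in\cV$ be smooth.
\begin{enumerate}[(i)]
\item For every $t\geq0$, $e^{-itB(f)}\in\cS$.
\item If $X_f$ is complete and $B(f)$ is a bounded element of $\cV$, then $\cU_f^s\in\cG$ for every $s\in\R$. Moreover, $X_f\varphi\in\cV$ for every smooth $\varphi\in\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(M,E)$. For (i), take $\lambda=(t/\delta)^{1/2}$ and $Z_\delta=\delta e^{-i\lambda f}He^{i\lambda f}$. By \eqref{eq:conjugation},
\[Z_\delta=\delta(P+V)-2i(t\delta)^{1/2}T_f+tB(f)\qquad\text{on }C_c^\infty(M,E).\]
Applying \eqref{eq:duhamel} on $[0,1]$ to $\psi(\sigma)=e^{-i\sigma tB(f)}\psi$ shows that $e^{-iZ_\delta}\psi\to e^{-itB(f)}\psi$ as $\delta\to0$. We conclude by density, \eqref{eq:trotter} and \eqref{eq:limit}.

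For (ii), take $\lambda=-s/(2\delta)$ and $Z_\delta=\delta e^{-i\lambda f}(H-\lambda^2B(f))e^{i\lambda f}$. On test sections, $Z_\delta=\delta(P+V)+isT_f$. With $\psi(\sigma)=\cU_f^{\sigma s}\psi$ we obtain
\[\|e^{-iZ_\delta}\psi-\cU_f^s\psi\|\leq\delta\int_0^1\|(P+V)\cU_f^{\sigma s}\psi\|\,d\sigma.\]
The integral is finite because $V\in L^2_{\mathrm{loc}}$. As before, $\cU_f^s\in\cS$ for all $s$, hence $\cU_f^s\in\cG$. Since $\cU_f^se^{it\varphi}\cU_f^{-s}=e^{it\varphi\circ\Phi_f^s}$, the functions $(\varphi\circ\Phi_f^s-\varphi)/s$ belong to $\cV$. They converge pointwise to $X_f\varphi$ as $s\to0$.
\end{proof}

\begin{remark}\label{rem:explicit}
The saturation set of \cite{Par26} is obtained from the span of smooth potentials by repeatedly adding terms $-\alpha B(f)$, where $\alpha\geq0$ and both $f$ and $-f$ have already been obtained. By Lemma~\ref{lem:flows}(i) and induction, each of its elements $\varphi$ satisfies $e^{it\varphi}\in\cS$ for $t\geq0$. If this set is dense in $L^2(M,\R)$, STAC of phases holds in our sense. By \cite[Theorem~4.1]{Par26}, it is dense for the finite families constructed there on compact connected normal homogeneous spaces. Theorem~\ref{thm:operators}(i) therefore applies to those families, for every bundle and connection.
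\end{remark}

\subsection{Parallel endomorphisms}

We use three standard facts on operator algebras \cite{Tak79}.
\begin{itemize}
\item The commutant of the scalar multiplications $L^\infty(M)$ on $L^2(M,E)$ is $L^\infty(M,\End E)$.
\item If $\mathfrak b$ is a unital $*$-algebra of bounded operators, each self-adjoint element of its bicommutant $\mathfrak b''$ is the strong limit of a bounded net of self-adjoint elements of $\mathfrak b$. This combines the density theorems of von Neumann and Kaplansky.
\item A von Neumann algebra is generated by its projections, and its unitary elements are the operators $e^{iZ}$ with $Z$ self-adjoint in the algebra.
\end{itemize}

\begin{lemma}\label{lem:parallel}
Let $M_0:=\{x:g^*_x\neq0\}$ and $A\in L^\infty(M,\End E)$. The following are equivalent:
\begin{enumerate}[(a)]
\item $A\in\cN$;
\item $\nabla_{X_f}A=0$ on $M_0$ for every $f\in C^\infty(M,\R)$;
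\item $A$ commutes with $\cU_f^s$ for every $f\in C_c^\infty(M,\R)$ and $s\in\R$.
\end{enumerate}
In particular, $\cN$ is a von Neumann algebra.
\end{lemma}

\begin{proof}
On an open set, the equation $\nabla_{X_f}A=0$ means that
\begin{equation}\label{eq:weak}
\langle AT_f\psi,\phi\rangle+\langle A\psi,T_f\phi\rangle=0
\end{equation}
for all test sections $\psi,\phi$ supported there. Clearly (a) implies (b).

Assume (b). The field $X_f$ vanishes outside the open set $M_0$, so $\cU_f^s$ preserves $C_c^\infty(M_0,E)$. For $\psi,\phi$ in this space, \eqref{eq:weak} shows that $\langle A\cU_f^s\psi,\cU_f^s\phi\rangle$ does not depend on $s$. The space is dense by \eqref{eq:nonzero}, which gives (c).

If (c) holds, differentiation at $s=0$ gives \eqref{eq:weak} on $M$ for compactly supported $f$. By locality it holds for all $f$. Finally, (c) exhibits $\cN$ as the commutant of a self-adjoint set of operators.
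\end{proof}

\begin{remark}\label{rem:SA}
By Chernoff's theorem \cite{Che73}, on a complete Riemannian manifold all powers of a smooth symmetric first-order differential operator with bounded principal symbol are essentially self-adjoint on test sections. A change of smooth density is a unitary conjugation that preserves the symbol. In the two cases listed after \eqref{eq:SA} we have $P=\mathsf D^*\mathsf D$, with $\mathsf D=\nabla$ and $\mathsf D=(\nabla_{Y_j})_j$ respectively. The theorem applies to $\left(\begin{smallmatrix}0&\mathsf D^*\\\mathsf D&0\end{smallmatrix}\right)$, whose square has $P$ as a direct summand. A partition of unity shows that every nonnegative cometric of constant rank on a compact manifold is sub-Riemannian.
\end{remark}

\section{Finite saturation for an arbitrary cometric}

Choose an auxiliary complete Riemannian metric on $M$, with norms $|\cdot|_0$. Let $\mathcal F$ be the space of $f\in C^\infty(M,\R)$ such that
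\[\|f\|_*:=\sup_M\big(|f|+(1+|g^*|_0)\,|df|_0\big)<\infty.\]
With this norm and the $C^k$ seminorms on compact sets, $\mathcal F$ is a Fr\'echet space. It equals $C^\infty(M,\R)$ when $M$ is compact. For $f\in\mathcal F$, the functions $f$, $B(f)$ and $|X_f|_0$ are bounded, so $X_f$ is complete.

The proof below prescribes a derivative outside a small set by a fast oscillation, in the spirit of Alberti's Lusin-type theorem for gradients \cite{Alb91}.

\begin{theorem}[Saturation by iterated derivatives]\label{thm:saturation}
Assume \eqref{eq:nonzero}. For $f$ in a residual subset of $\mathcal F$, the set $\{c\,X_f^kf:c\in\R,\ k\geq2\}$ is dense in measure among real measurable functions.
\end{theorem}

\begin{proof}
For $\theta\in C_c^\infty(M,\R)$ and $\varepsilon\in(0,1)$, let
\[\mathcal O_{\theta,\varepsilon}:=\{f\in\mathcal F:\ d_\nu(c\,X_f^kf,\theta)<\varepsilon\text{ for some }c\in\R,\ k\geq2\}.\]
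This set is open by dominated convergence. A countable subset of $C_c^\infty(M,\R)$ is dense in measure. By Baire's theorem, it suffices to prove that $\mathcal O_{\theta,\varepsilon}$ meets every nonempty open set $\mathcal O\subset\mathcal F$.

\emph{Step 1: making $B(f)$ nonzero on a large set.} Take $f_0\in\mathcal O$ and a compact set $C$ with $\nu(M\setminus C)<\varepsilon/4$. Choose $\chi_1,\dots,\chi_l\in C_c^\infty(M,\R)$ whose differentials span $T_x^*M$ for each $x\in C$. For $x\in C\cap M_0$, the polynomial
\[t\in\R^l\longmapsto B\Big(f_0+\sum_it_i\chi_i\Big)(x)\]
is not identically zero, so its zero set is null. By Fubini's theorem and \eqref{eq:nonzero}, some $f=f_0+\sum_it_i\chi_i\in\mathcal O$ satisfies $B(f)\neq0$ almost everywhere on $C$. We can then choose a real $\chi\in C_c^\infty(\{B(f)\neq0\})$ with $\nu(\{\chi\neq1\})<\varepsilon/4$. Since $\mathcal O$ is open, there is $k\geq2$ such that $f+h\in\mathcal O$ whenever $h$ is smooth, supported in $\operatorname{supp}\chi$ and small enough in $C^{k-1}$.

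\emph{Step 2: the leading term.} In local coordinates, for every smooth $h$ and every $k\geq2$,
\begin{equation}\label{eq:leading}
X_h^kh=2\sum_{a_1,\dots,a_k}X_h^{a_1}\cdots X_h^{a_k}\,\partial_{a_1}\cdots\partial_{a_k}h+R_k(h).
\end{equation}
Here $X_h^a=\sum_bg^{ab}\partial_bh$ are the components of $X_h$, and $R_k(h)$ is a polynomial with smooth coefficients in the derivatives of $h$ of order at most $k-1$. For $k=2$ this follows by applying $X_h$ to $\sum g^{ab}\partial_ah\,\partial_bh$. When $X_h$ is applied to \eqref{eq:leading}, a derivative of order $k+1$ arises only from the factor $\partial_{a_1}\cdots\partial_{a_k}h$. This gives the induction step.

\emph{Step 3: the perturbation.} Take a smooth function on $\R/\Z$ with mean zero that equals $1$ outside an arc of length $\varepsilon/4$. Taking mean-zero primitives $k$ times, we write it as $\sigma^{(k)}$ with $\sigma$ smooth and periodic. By Fubini's theorem, for each integer $N\geq1$ there is $c_N\in[0,1]$ such that
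\[\nu\big(\{\sigma^{(k)}(Nf+c_N)\neq1\}\big)\leq\varepsilon/4.\]
Put
\[b:=\frac{\chi\theta}{2B(f)^k},\qquad f_N:=f+N^{\frac12-k}\,b\,\sigma(Nf+c_N).\]
The derivatives of $f_N-f$ of order at most $k-1$ are $O(N^{-1/2})$, so $f_N\in\mathcal O$ for large $N$. Those of order $k$ are
\[\partial_{a_1}\cdots\partial_{a_k}(f_N-f)=N^{1/2}\,b\,\sigma^{(k)}(Nf+c_N)\,\partial_{a_1}f\cdots\partial_{a_k}f+O(N^{-1/2}).\]
Since $\sum_aX_f^a\partial_af=B(f)$, formula \eqref{eq:leading} with $h=f_N$ yields
\[N^{-1/2}X_{f_N}^kf_N-\chi\theta\,\sigma^{(k)}(Nf+c_N)\longrightarrow0\qquad\text{locally uniformly.}\]
The subtracted function equals $\theta$ outside a set of measure at most $\varepsilon/2$. Hence $f_N\in\mathcal O\cap\mathcal O_{\theta,\varepsilon}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
Take $f$ as in Theorem~\ref{thm:saturation}. This choice does not involve $\mu,E,\nabla,V$ or $H$. By Lemma~\ref{lem:basic}, $f$ and $B(f)$ lie in $\cV$. By Lemma~\ref{lem:flows}(ii), so does every $X_f^kf$. As $\cV$ is a vector space closed in measure, it contains all real measurable functions.
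\end{proof}

\begin{remark}
If continuity is the only regularity required, one potential depending only on $M$ gives STAC of phases. The argument is a variant of the category construction of Kronecker sets \cite{Kau67}. Fix $\theta\in C_c^\infty(M,\R)$ and $\varepsilon>0$. The functions $W\in C_b(M,\R)$ such that $\|e^{itW}-e^{i\theta}\|_{L^1(\nu)}<\varepsilon$ for some $t$ form an open set. To see that it is dense, let $\sigma$ be real, continuous and $2\pi$-periodic, with $e^{i\sigma(s)}=e^{is}$ except on a proportion less than $\varepsilon/2$ of the period. Given $W$ and $t>0$, Fubini's theorem provides $c\in[0,2\pi]$ such that $W+t^{-1}\big(c+\sigma(\theta-tW-c)\big)$ lies in this set. It remains to let $t\to\infty$ and to apply Baire's theorem and Lemma~\ref{lem:basic}.
\end{remark}

\section{From phase control to global controllability}

In the first two subsections we assume STAC of phases. By Lemma~\ref{lem:flows}(ii), we then have $\cU_f^s\in\cG$ for all $f\in C_c^\infty(M,\R)$ and $s\in\R$.

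\subsection{A Fourier transform in a coordinate box}\label{subsec:box}

Fix $x_0\in M_0$ and $\xi\in T_{x_0}^*M$ with $\kappa:=g^*(\xi,\xi)\in\{-1,1\}$.

\begin{lemma}\label{lem:chart}
Near $x_0$ there are coordinates $(y,z)\in\R\times\R^{d-1}$ centered at $x_0$, and a unitary frame of $E$, in which
\[dy(x_0)=\xi,\qquad X_y=\kappa\,\partial_y,\qquad\nabla_{\partial_y}=\partial_y.\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be a hypersurface through $x_0$ with conormal $\xi$. The problem $B(y)=\kappa$, $y|_\Sigma=0$, $dy(x_0)=\xi$ is noncharacteristic because $g^*(\xi,\xi)\neq0$. The method of characteristics \cite[Section~3.2]{Eva10} gives a smooth local solution. The field $\kappa X_y$ satisfies $\kappa X_yy=1$, so it is transverse to $\Sigma$. We extend coordinates $z$ of $\Sigma$ as first integrals of this field, and we extend a unitary frame of $E|_\Sigma$ by parallel transport along its trajectories.
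\end{proof}

Let $\Omega=(-a,a)\times Q$ be a box with compact closure in this chart, where $Q$ is an open ball centered at $0$ (a point if $d=1$). Choose a real $F\in C^\infty(\R)$ supported in $[-a,a]$ such that
\[F'(y)=-y\ \text{ for }|y|\leq a/2,\qquad yF'(y)<0\ \text{ for }0<|y|<a.\]
Let $w=w(y)$ solve $F'w'=-w$ on $(-a,a)$, with $w=y$ for $|y|\leq a/2$. Since $F'$ is Lipschitz and vanishes at $\pm a$, the function $w$ is an increasing diffeomorphism onto $\R$. In the coordinates $(w,z)$,
\[\Omega=\R\times Q,\qquad F'(y)\,\partial_y=-w\,\partial_w.\]
Using the frame and multiplying by $(d\mu/dw\,dz)^{1/2}$, we identify
\[L^2(M,E)=\big(L^2(\R)\otimes L^2(Q,\C^r)\big)\oplus L^2(M\setminus\overline\Omega,E).\]
For a unitary operator $U$ on $L^2(\R)$, write $U^\Omega:=(U\otimes\id)\oplus\id$. In the strip $|w|<a/2$ we have $g^{ww}=\kappa$ and $g^{wz}=0$. Under our identification, therefore,
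\begin{equation}\label{eq:normal}
P=-\kappa\,\partial_w^2+R\qquad\text{on }\{|w|<a/2\},
\end{equation}
where $R$ has smooth coefficients in $(w,z)$ and contains no derivative in $w$.

\begin{lemma}[Localized dilations]\label{lem:dilation}
For $\epsilon>0$, let $\Lambda_\epsilon v(w):=\epsilon^{-1/2}v(w/\epsilon)$. Then $\Lambda_\epsilon^\Omega\in\cG$.
\end{lemma}

\begin{proof}
Choose real $\chi_n\in C_c^\infty(Q)$ equal to $1$ on open sets $Q_n$ that increase to $Q$. Set $f_n:=\kappa F(y)\chi_n(z)\in C_c^\infty(M,\R)$. The field $X_{f_n}$ equals $-w\partial_w$ on $\R\times Q_n$ and vanishes outside $\Omega$. Both sets are thus invariant under its flow. For $s=\log\epsilon$, the operators $\cU_{f_n}^s$ and $\Lambda_\epsilon^\Omega$ agree on sections that vanish outside these two sets. The union over $n$ of these spaces of sections is dense, so $\cU_{f_n}^s\to\Lambda_\epsilon^\Omega$ strongly.
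\end{proof}

\begin{proposition}[Localized harmonic oscillator]\label{prop:oscillator}
Let $\mathsf h:=-\partial_w^2+w^2$ on $L^2(\R)$. Then $(e^{-it\mathsf h})^\Omega\in\cG$ for every $t\in\R$.
\end{proposition}

\begin{proof}
Fix $t>0$. The function $\varphi_\epsilon:=\kappa\,\epsilon^{-4}y^2\,\mathbf 1_\Omega$ is bounded. By \eqref{eq:trotter} and Lemma~\ref{lem:dilation},
\[U_\epsilon:=(\Lambda_\epsilon^\Omega)^{-1}e^{-itZ_\epsilon}\Lambda_\epsilon^\Omega\in\cR_{2t\epsilon^2},\qquad\text{where }Z_\epsilon:=\epsilon^2(H+\varphi_\epsilon).\]
We claim that $U_\epsilon\to(e^{-it\kappa\mathsf h})^\Omega$ strongly as $\epsilon\to0$. It suffices to check this on a total set.

If $\psi\in C_c^\infty(M\setminus\overline\Omega,E)$, then $\Lambda_\epsilon^\Omega\psi=\psi$ and $Z_\epsilon\psi=\epsilon^2(P+V)\psi\to0$. By \eqref{eq:duhamel}, $U_\epsilon\psi\to\psi$.

Now let $\psi=h_n\otimes\zeta$, where $\zeta\in C_c^\infty(Q,\C^r)$ and $h_n$ is the Hermite function with $\mathsf hh_n=(2n+1)h_n$. Choose $\eta\in C_c^\infty(-a/2,a/2)$ equal to $1$ near $0$, and put $\psi_\epsilon:=(\eta\Lambda_\epsilon h_n)\otimes\zeta$. These are test sections supported in a fixed compact set, and $\|\psi_\epsilon-\Lambda_\epsilon^\Omega\psi\|\to0$. We have
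\[\epsilon^2(-\partial_w^2+\epsilon^{-4}w^2)\Lambda_\epsilon h_n=(2n+1)\Lambda_\epsilon h_n.\]
Together with \eqref{eq:normal}, this gives
\[\big(Z_\epsilon-\kappa(2n+1)\big)\psi_\epsilon=-\kappa\epsilon^2\big([\partial_w^2,\eta]\Lambda_\epsilon h_n\big)\otimes\zeta+\epsilon^2R\psi_\epsilon+\epsilon^2V\psi_\epsilon.\]
The first term tends to $0$ in $L^2$ because $h_n$ is a Schwartz function and $\eta'$ vanishes near $0$. The second is $O(\epsilon^2)$ because $R$ does not differentiate in $w$. The third is $O(\epsilon^{3/2})$ because $\|\psi_\epsilon\|_\infty=O(\epsilon^{-1/2})$ and $V\in L^2_{\mathrm{loc}}$. Applying \eqref{eq:duhamel} to $e^{-i\sigma\kappa(2n+1)}\psi_\epsilon$, we obtain $U_\epsilon\psi\to e^{-it\kappa(2n+1)}\psi$. The claim follows.

By \eqref{eq:limit}, $(e^{-it\kappa\mathsf h})^\Omega\in\cS$ for all $t>0$. This family is $2\pi$-periodic in $t$, so it lies in $\cS$ for all real $t$, and hence in $\cG$.
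\end{proof}

\subsection{From commutators to products}

Let $\mathfrak a_\R$ be the set of bounded self-adjoint operators $Z$ such that $e^{itZ}\in\cG$ for all $t\in\R$, and put $\mathfrak a:=\mathfrak a_\R+i\mathfrak a_\R$. Strongly closed Lie algebras of this kind appear in quantum control in \cite{Key18}. The norm limits
\[e^{i(Z_1+Z_2)}=\lim_n\big(e^{iZ_1/n}e^{iZ_2/n}\big)^n,\qquad e^{-[Z_1,Z_2]}=\lim_n\big(e^{iZ_1/n}e^{iZ_2/n}e^{-iZ_1/n}e^{-iZ_2/n}\big)^{n^2}\]
show that $\mathfrak a$ is a complex Lie algebra. It is stable under adjoints and under conjugation by $\cG$, and it contains $L^\infty(M)$. The exponential is strongly continuous on bounded sets, so $\mathfrak a_\R$ is closed under strong limits of bounded nets. In particular, $\mathfrak a$ is norm closed.

Let $p,q$ be the indicator functions of two disjoint measurable sets. We use the classical identities
\[[p,[q,X]]=-pXq-qXp,\qquad[p,\,pXq+qXp]=pXq-qXp.\]
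They give
\begin{equation}\label{eq:blocks}
pXq\in\mathfrak a\qquad\text{for every }X\in\mathfrak a.
\end{equation}
Call a bounded operator $X$ \emph{thin} if, for every $\varepsilon>0$, there is a finite measurable partition of $M$ whose indicator functions $p_i$ satisfy
\begin{equation}\label{eq:thin}
\|p_iX\|\leq\varepsilon,\qquad\|Xp_i\|\leq\varepsilon\qquad\text{for all }i.
\end{equation}
These inequalities survive refinement of the partition. Hence thin operators form a $*$-algebra, stable under left and right multiplication by $L^\infty(M)$.

\begin{lemma}\label{lem:algebra}
Let $\mathfrak t$ be the set of thin elements of $\mathfrak a$. Then $\mathfrak b:=L^\infty(M)+\mathfrak t$ is an associative unital $*$-algebra, and every unitary element of $\mathfrak b''$ belongs to $\cG$.
\end{lemma}

\begin{proof}
Let $X,Y\in\mathfrak t$, and take a partition for which both satisfy \eqref{eq:thin}. For a bounded operator $Z$, put $\diag Z:=\sum_ip_iZp_i$, so that $\|\diag Z\|=\max_i\|p_iZp_i\|$. Set $X^\circ:=X-\diag X$ and $Y^\circ:=Y-\diag Y$. Then
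\[\|XY-X^\circ Y^\circ\|\leq\varepsilon\|Y\|+2\varepsilon\|X\|,\qquad\|\diag(X^\circ Y^\circ)\|\leq\max_i\|p_iX^\circ\|\,\|Y^\circ\|\leq4\varepsilon\|Y\|.\]
On the other hand, with sums over pairwise distinct indices,
\[X^\circ Y^\circ-\diag(X^\circ Y^\circ)=\sum_{i,j,k}p_iXp_jYp_k=\sum_{i,j,k}[p_iXp_j,\,p_jYp_k],\]
because $p_kp_i=0$. The last sum lies in $\mathfrak a$ by \eqref{eq:blocks}. Letting $\varepsilon\to0$ gives $XY\in\mathfrak a$, so $XY\in\mathfrak t$.

Next let $p$ be an indicator function. Refine the partition so that $p$ is a sum of some of the $p_i$. Then $pX^\circ\in\mathfrak a$ by \eqref{eq:blocks}, and $\|pX-pX^\circ\|\leq\varepsilon$. Thus $pX\in\mathfrak a$. Uniform approximation by simple functions gives $\varphi X\in\mathfrak t$ for every $\varphi\in L^\infty(M)$, and taking adjoints gives $X\varphi\in\mathfrak t$. This proves that $\mathfrak b$ is a unital $*$-algebra.

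Since $\mathfrak b\subset\mathfrak a$, the density theorems show that all self-adjoint elements of $\mathfrak b''$ lie in $\mathfrak a_\R$. Exponentiating them gives all unitary elements of $\mathfrak b''$.
\end{proof}

\begin{lemma}\label{lem:commutant}
We have $\mathfrak b'\subset\cN$.
\end{lemma}

\begin{proof}
Let $A\in\mathfrak b'$. It commutes with $L^\infty(M)$, so $A\in L^\infty(M,\End E)$. Consider a box $\Omega$ as in Section~\ref{subsec:box}. Up to a constant factor of modulus one, $e^{-i\pi\mathsf h/4}$ is the Fourier transform. We conjugate the function $\mathbf 1_\Omega e^{-w^2/2}\in\mathfrak a$ by $(e^{-i\pi\mathsf h/4})^\Omega$, which lies in $\cG$ by Proposition~\ref{prop:oscillator}. This shows that $(\mathsf C\otimes\id)\oplus0\in\mathfrak a$, where $\mathsf C$ has the kernel
\[k(w,w')=(2\pi)^{-1/2}e^{-(w-w')^2/2}.\]
Let $I,I'$ be disjoint bounded intervals. By \eqref{eq:blocks},
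\[X:=(\mathbf 1_I\,\mathsf C\,\mathbf 1_{I'}\otimes\id)\oplus0\in\mathfrak a.\]
This operator is thin. Indeed, cut $I\cup I'$ into intervals $J_i$ of length at most $\ell$, and partition $M$ into the sets $J_i\times Q$ and the complement of their union. Estimating the operators on $L^2(\R)$ by their Hilbert--Schmidt norms gives \eqref{eq:thin} with $\varepsilon=O(\ell^{1/2})$.

Hence $A$ commutes with $X$. In the frame of Lemma~\ref{lem:chart}, this means that
\[k(w,w')\big(A(w,z)-A(w',z)\big)=0\qquad\text{for almost every }(w,w',z)\in I\times I'\times Q.\]
Since $k>0$ and $I,I'$ are arbitrary, $A$ is almost everywhere independent of $w$. The frame is parallel along $X_y=\kappa\partial_y$, so $\nabla_{X_y}A=0$ on $\Omega$.

Now fix $x_0\in M_0$. The covectors $\xi$ at $x_0$ with $g^*(\xi,\xi)\neq0$ form a nonempty open set. We can therefore choose a basis $\xi_1,\dots,\xi_d$ with $g^*(\xi_i,\xi_i)=\pm1$. The corresponding functions $y_1,\dots,y_d$ are coordinates near $x_0$, and there
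\[X_f=\sum_{i=1}^d(\partial_{y_i}f)\,X_{y_i},\qquad f\in C^\infty(M,\R).\]
Thus $\nabla_{X_f}A=0$ near every point of $M_0$, and Lemma~\ref{lem:parallel} gives $A\in\cN$.
\end{proof}

\subsection{The reachable set}

\begin{proof}[Proof of Theorem~\ref{thm:operators}]
Lemma~\ref{lem:commutant} gives $\cN'\subset\mathfrak b''$, so (i) follows from Lemma~\ref{lem:algebra}.

For (ii), assumption \eqref{eq:SA} gives $H=\overline P+V$. Let $A\in\cN$ and $\psi\in C_c^\infty(M,E)$. In a chart, $X_{x_a}=\sum_bg^{ab}\partial_b$, and $\nabla_{X_{x_a}}(A\phi)=A\nabla_{X_{x_a}}\phi$ in distributions for every smooth section $\phi$. Using this twice, together with the symmetry of $g^*$, we get
\[P(A\psi)=-\sum_{a,b}\rho^{-1}\nabla_a\big(\rho\,g^{ab}A\nabla_b\psi\big)=-\sum_b\big(\nabla_{X_{x_b}}+\dv_\mu X_{x_b}\big)(A\nabla_b\psi)=AP\psi.\]
Hence $A\psi\in D(P^*)=D(\overline P)$. Passing to the closure, $A$ preserves $D(\overline P)$ and commutes with $\overline P$ there.

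For a constant control, $Z:=H+\sum_ju_jW_j$ therefore satisfies $[A,Z]=[A,V]$ on $D(Z)=D(\overline P)$. Differentiating $e^{itZ}Ae^{-itZ}$ on this domain gives $\|[A,e^{-itZ}]\|\leq t\|[A,V]\|$. Summing over the intervals on which $u$ is constant proves \eqref{eq:speed}. The bound passes to strong limits, so $\|[A,U]\|\leq\tau\|[A,V]\|$ for $U\in\cR_\tau$. Every element of $\cS$ thus commutes with $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
Theorems~\ref{thm:phases} and~\ref{thm:operators}(i) show that (a) implies (b), and (b) clearly implies (c). Suppose that \eqref{eq:SA} holds and (a) fails. Then $\cN$ contains an orthogonal projection $\Pi\neq0,\id$. Choose unit vectors $\psi_0\in\operatorname{Ran}\Pi$ and $\psi_1\in\ker\Pi$. For any bounded real potentials and any control of duration $T$, \eqref{eq:speed} gives
\[|\langle U_u\psi_0,\psi_1\rangle|=|\langle[U_u,\Pi]\psi_0,\psi_1\rangle|\leq2T\|V\|_\infty.\]
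Hence (c) fails.
\end{proof}

\section{Holonomy and homogeneous spaces}

\begin{proof}[Proof of Theorem~\ref{thm:holonomy}]
Let $\mathcal D$ be the group generated by the flows $\Phi_f^s$ with $f\in C_c^\infty(M,\R)$. By the orbit theorem \cite{Sus73}, each orbit of $\mathcal D$ is an immersed submanifold. Its tangent space at $x$ is spanned by the vectors $(\Phi_*X_f)(x)$ with $\Phi\in\mathcal D$, and in particular it contains $D_x$. Horizontal fields and their brackets are therefore tangent to the orbits. So the orbits are open, and $M$ is a single orbit.

Fix $x\in M$ and choose $d$ fields of the form $\Phi_*X_f$ that are independent at $x$. Composing their flows for times $t_1,\dots,t_d$ gives a smooth family $\Psi_t\in\mathcal D$, $t\in\R^d$, with $\Psi_0=\id$. For $x'$ close to $x$, the map $t\mapsto\Psi_t(x')$ sends a neighborhood of $0$ diffeomorphically onto an open set containing $x$. Composing the corresponding lifts $\widehat\Phi_f^s$ gives maps $\widehat\Psi_t(x'):E_{x'}\to E_{\Psi_t(x')}$. They depend smoothly on $(t,x')$, and each is parallel transport along a horizontal path.

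Let $A\in\cN$. By Lemma~\ref{lem:parallel}(c), for each $t$ and almost every $x'$,
\begin{equation}\label{eq:transport}
A(\Psi_t(x'))=\widehat\Psi_t(x')\,A(x')\,\widehat\Psi_t(x')^{-1}.
\end{equation}
By Fubini's theorem, there is $x'$ close to $x$ for which this holds for almost every $t$. Hence $A$ agrees almost everywhere near $x$ with a smooth section. So $A$ has a smooth representative, which satisfies $\nabla_vA=0$ for all $v\in D$. It is parallel along every horizontal path. Consequently $A(x_0)$ commutes with $\Hol_{x_0}$ and determines $A$.

Conversely, let $A_0$ commute with $\Hol_{x_0}$. Transporting $A_0$ along horizontal paths from $x_0$ defines a bounded field $A$ on $M$, independently of the paths chosen. It satisfies \eqref{eq:transport} with $x'=x$, so it is smooth. It is parallel along every $X_f$, so $A\in\cN$. The last assertion is Schur's lemma for unitary representations.
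\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneous}]
Assumption \eqref{eq:SA} holds by Remark~\ref{rem:SA}. By Corollary~\ref{cor:criterion}, it suffices to compute $\cN$. Sections of $\End E$ are the functions $A:G\to M_r(\C)$ such that
\[A(gk)=\pi(k)^{-1}A(g)\pi(k),\qquad k\in K.\]
For the canonical connection, covariant differentiation along a vector field on $M$ is differentiation along its lift to the left-invariant distribution defined by $\mathfrak m$. Since $D$ has constant rank, the lifts of the fields $X_f$ generate locally the same $C^\infty$-module as the left-invariant fields $Y\in\mathfrak d$. A bounded measurable $A$ therefore lies in $\cN$ if and only if $YA=0$ in distributions for all $Y\in\mathfrak d$. By continuity of translations in $L^2(G)$, this means that $A$ is right invariant under $G_{\mathfrak d}$.

The group $K$ normalizes $G_{\mathfrak d}$, so $G_{\mathfrak d}K$ is a closed subgroup. If it is proper, a nonconstant continuous function on $G/G_{\mathfrak d}K$ gives an element of $\cN\setminus\C\,\id$.

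Suppose that $G=G_{\mathfrak d}K$, and let $A\in\cN$. The entries of $A$ span a finite-dimensional subspace of $L^2(G)$ that is invariant under all right translations. They thus have continuous representatives, and
\[A(lk)=\pi(k)^{-1}A(1)\pi(k),\qquad l\in G_{\mathfrak d},\quad k\in K.\]
In particular, $A(1)$ commutes with $\pi(K\cap G_{\mathfrak d})$. Conversely, for any matrix $A(1)$ with this property, the formula defines a continuous element of $\cN$. Hence $\cN$ is isomorphic to the commutant of $\pi(K\cap G_{\mathfrak d})$, and Schur's lemma concludes the proof.
\end{proof}

\begin{remark}[Scalar equations]
When $r=1$, the holonomy is always irreducible. On a connected manifold with a bracket-generating cometric, two smooth potentials thus reach every unitary operator in small time. This covers every left-invariant Riemannian or rank-two sub-Riemannian metric on $SO(3)$, the Grushin operator $-\partial_1^2-x_1^2\partial_2^2$ and the hyperbolic operator $-\partial_1^2+\partial_2^2$. It also covers every self-adjoint extension of the Laplacian on test functions in a connected open subset of $\R^d$.

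The bracket condition is not necessary. For $P=-(\partial_1+\alpha\partial_2)^2$ on $\T^2$ and bounded $V$, Theorem~\ref{thm:homogeneous} shows that $L^2$-STAC can be achieved exactly when $\alpha$ is irrational.
\end{remark}

\begin{remark}[One-forms on spheres]\label{rem:sphere}
Consider complex one-forms on the round sphere $S^d=SO(d+1)/SO(d)$, $d\geq2$, with the Hodge Laplacian $H=\nabla^*\nabla+d-1$. Here $G_{\mathfrak d}=G$, and $\pi$ is the standard representation of $SO(d)$ on $\C^d$. So $L^2$-STAC can be achieved if and only if $d\geq3$. Phases and transports alone do not give controllability in any of these dimensions. They preserve the proper closed set of forms that are almost everywhere complex multiples of real covectors.
\end{remark}

\begin{remark}[Spin--orbit coupling]
On the trivial bundle $\R^2\times\C^2$ with the Euclidean metric, Rashba--Dresselhaus coupling corresponds to the connection $\nabla_j=\partial_j+ia_j$, with
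\[a_1=\beta\sigma_1-\alpha\sigma_2,\qquad a_2=\alpha\sigma_1-\beta\sigma_2.\]
Here $\alpha,\beta\in\R$ and $\sigma_j$ are the Pauli matrices, so $[a_1,a_2]=2i(\alpha^2-\beta^2)\sigma_3$. An element of $\cN$ is smooth and commutes with $\nabla_1$ and $\nabla_2$. If $\alpha^2\neq\beta^2$, it then commutes with $\sigma_3$ and with $[a_1,\sigma_3]$, so it is a constant scalar. If $\alpha=\pm\beta$, then $\sigma_1\mp\sigma_2\in\cN$; this is the conserved spin component of \cite{SEL03}. Hence, for bounded $V$, finitely many bounded electric potentials can control position and spin together in small time if and only if $|\alpha|\neq|\beta|$.
\end{remark}

\end{document}
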